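# Difference-of-Convex Constraints without Slater's Condition, and Partial Fairness with $O(\epsilon^{-3})$ Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model under partial fairness constraints leads to a non-smooth problem whose objective and constraints are difference-of-convex (DC) functions. He, Huang, Yao and Lin showed that a nearly $\epsilon$-KKT point of such a problem can be found with $\tilde O(\epsilon^{-4})$ subgradients under a uniform Slater condition. We give a deterministic method for the same oracle and solution concept that needs no constraint qualification. On general DC problems its complexity is $O(\epsilon^{-4})$, with no logarithm and no dependence on the Slater constant, and this is optimal. On the partial statistical parity and partial demographic parity problems, the same method has complexity $O(\epsilon^{-3})$, independently of the dimension and the sample size. The faster rate comes from a trace bound on the local subgradient sets, which the method does not need to know. We prove that the exponent three is optimal under that bound.

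## 1 Introduction

Fairness of a scoring model often matters most on a particular range of percentiles, such as the range around an admission threshold. He et al. (2025) call this *partial fairness* and enforce it through constraints on the training problem. Each constraint is a difference of two convex functions, both of which may be non-smooth.

They solve the resulting problem by an inexact difference-of-convex algorithm (IDCA). Let the convex components be $\mu$-strongly convex and $M$-Lipschitz, let $\Delta$ be the initial objective gap, and let a uniform Slater condition hold with constant $\nu$. Their main result (Theorem 6.5) finds a nearly $\epsilon$-Karush–Kuhn–Tucker (KKT) point with oracle complexity

$$
\tilde O\left(\max\Big\{1,M^2,\frac{M^4}{\mu\nu}\Big\}^2\,\frac{M^2\Delta}{\mu^3\epsilon^4}\right).\tag{1}
$$

This bound becomes infinite as $\nu\to0$. It also describes the subgradients only by their length, although in a learning problem they have much more structure.

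We address both points. Suppose the subgradients of each local convex model lie in the sum of a ball of radius $G$ and an ellipsoid whose squared semi-axes add up to at most $S^2$. The ellipsoid is unknown and may change from point to point. With no constraint qualification, our method has complexity

$$
O\left(\Big(1+\frac{\Delta}{\mu\epsilon^2}\Big)\Big(1+\frac{S}{\mu\epsilon}+\frac{G^2}{\mu^2\epsilon^2}\Big)\right).\tag{2}
$$

Our contributions are as follows.

- **General DC constraints.** The setting of He et al. is the case $S=0$, $G=2M$. The leading term of (2) is then $M^2\Delta/(\mu^3\epsilon^4)$. This removes the Slater condition, the logarithm and the entire first factor of (1).
- **Partial fairness.** The two training problems of He et al. have $S=O(1)$ and $G=O(\epsilon)$, also for nonlinear models. Their complexity falls from $\tilde O(\epsilon^{-4})$ to $O(\epsilon^{-3})$.
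- **Lower bounds.** For $\mu\ge1$ and in the parameter range of Theorem 5.7, the $G$-term of (2) is optimal up to a constant, and the $S$-term is optimal up to the square root of a logarithm. In particular, the exponent four cannot be lowered under the assumptions of He et al. alone.

## 2 Related Works

Asymptotic convergence for DC-constrained problems was studied by Pang et al. (2017), among others. The closest complexity result to ours is (1). More recently, Y. Liu et al. (2026) obtained $O(\epsilon^{-4})$ proximal gradient updates for DC constraints whose convex parts have accessible proximal maps. They also assume a uniform Slater condition.

For weakly convex constraints, bounds of order $\epsilon^{-4}$ under constraint qualifications are due to Ma et al. (2020), Boob et al. (2023) and Huang and Lin (2023). Jia and Grimmer (2022) reach approximate Fritz John points at this rate without a constraint qualification. Remark 5.5 relates our guarantee to theirs.

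Faster rates are known when the algorithm can access the inner structure of the functions. Drusvyatskiy and Paquette (2019) obtain $\tilde O(\epsilon^{-3})$ for a convex function composed with a smooth map, using the proximal map of the outer function and Jacobian-vector products. Xu et al. (2026) use smoothing for DC objectives under a convex composite constraint. Our $O(\epsilon^{-3})$ bound allows DC constraints and uses only values and subgradients of the components.

Li and Pan (2026) proved an $\Omega(\epsilon^{-4})$ lower bound for Lipschitz weakly convex functions on $\mathbb R^n$; see also K. Liu (2026). Part (a) of our lower bound is a version of their result inside the class of He et al. Our construction borrows their idea of chaining max-affine blocks, which builds on Carmon et al. (2020). It differs in that all blocks share one low-dimensional variable, as part (b) requires.

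Our inner solver is a regularized form of the method of inscribed ellipsoids (Tarasov et al., 1988), and Lemma B.3 adapts the volume argument of Khachiyan (1990). Its subproblem resembles confidence-weighted learning (Crammer et al., 2008), and log-determinant bounds also appear for the second-order perceptron (Cesa-Bianchi et al., 2005). Our outer iteration uses a reweighted improvement function, in the tradition of the method of centres (Huard, 1967).

## 3 Preliminary and Notations

Let $\mathcal W\subset\mathbb R^n$ be closed and convex, with normal cone $\mathcal N_{\mathcal W}$, and let $[m]=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|g\|_X=(g^\top Xg)^{1/2}$ for $X\succ0$. We study

$$
\min_{w\in\mathcal W}\ f_0(w)\quad\text{s.t.}\quad f_i(w)\le0,\ i\in[m],\qquad f_i=f_i^+-f_i^-,\tag{3}
$$

where all $f_i^\pm:\mathbb R^n\to\mathbb R$ are convex.

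A *query* at a point of $\mathcal W$ gives the value and one subgradient of each $f_i^\pm$. He et al. count individual subgradients instead. Our method uses $m+1$ subgradients to linearize the $f_i^-$ once per outer iteration, as IDCA does, and at most two subgradients at every other query. Our bounds therefore carry over to their count, apart from this common linearization cost.

## 4 Optimization Models

Let $h_\omega$ be a scoring model, and let $\xi^k_1,\dots,\xi^k_{n_k}$ be the data of group $k\in\mathcal G$. The surrogate $\sigma$ is either the sigmoid or the clipped function $\sigma(t)=(t+\frac12)_+-(t-\frac12)_+$. Put

$$
q_k(\omega,\theta)=\frac1{n_k}\sum_{j=1}^{n_k}\sigma\big(h_\omega(\xi_j^k)-\theta\big).
$$

Fix a percentile interval $[\alpha,\beta)$, a finite grid $\widehat{\mathcal I}$ in it and a tolerance $\kappa$. We take $f_0$ to be the empirical logistic or hinge loss. The *partial statistical parity* constraints of He et al., in the variable $w=(\omega,(\theta_p)_{p\in\widehat{\mathcal I}})$, are

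$$
p\le q_k(\omega,\theta_p)\le p+\kappa(\beta-\alpha),\qquad p\in\widehat{\mathcal I},\ k\in\mathcal G.\tag{4}
$$

Their *partial demographic parity* constraints, with $w=\omega$ and a fixed threshold $\widehat\theta$, are

$$
\Pi\big(q_k(\omega,\widehat\theta)\big)-\Pi\big(q_{k'}(\omega,\widehat\theta)\big)\le\kappa(\beta-\alpha),\qquad k,k'\in\mathcal G,\tag{5}
$$

where $\Pi(q)=\min\{q,\beta\}-\min\{q,\alpha\}$.

Both problems have the form (3); see Appendix D of their paper. For the clipped surrogate one splits $q_k=q_k^+-q_k^-$ along the two hinges and uses $\min\{q_k,\beta\}=q_k^++\beta-\max\{q_k^-+\beta,q_k^+\}$. In all cases, each constraint component is $\frac\rho2\|w\|^2$ plus a function built from $O(1)$ group averages by sums, sign changes, maxima and constants. The objective components are $f_0+\frac\rho2\|w\|^2$ and $\frac\rho2\|w\|^2$. The constant $\rho$ is chosen to make the components $\mu$-strongly convex.

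## 5 Inexact DCA with Inscribed Ellipsoids

We use the solution concept of He et al. (2025, Definition 6.2).

**Definition 5.1.** A point $w\in\mathcal W$ is a *nearly $\epsilon$-KKT point* of (3) if there are $\widehat w\in\mathcal W$ with $\|\widehat w-w\|\le\epsilon$, vectors $\mathbf n\in\mathcal N_{\mathcal W}(\widehat w)$, $\mathbf f_i^+\in\partial f_i^+(\widehat w)$, $\mathbf f_i^-\in\partial f_i^-(w)$ and multipliers $\lambda_i\ge0$ such that

$$
\Big\|\mathbf f_0^+-\mathbf f_0^-+\sum_{i=1}^m\lambda_i(\mathbf f_i^+-\mathbf f_i^-)+\mathbf n\Big\|\le\epsilon,\tag{6}
$$

and $f_i(w)\le\epsilon$ and $|\lambda_if_i(w)|\le\epsilon$ for $i\in[m]$.

Set $\delta=\mu\epsilon^2/8$. At a feasible point $w$, take any $\mathbf f_i^-\in\partial f_i^-(w)$ and define

$$
\mathcal V=\{v\in\mathcal W:\|v-w\|\le\epsilon\},\qquad
\phi_i(v)=f_i^+(v)-f_i^+(w)-\langle\mathbf f_i^-,v-w\rangle .
$$

Then $\phi_i(w)=0$, and convexity of $f_i^-$ gives

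$$
f_i(v)\le f_i(w)+\phi_i(v).\tag{7}
$$

We mix each constraint model with the objective model according to the slack $s_i=-f_i(w)\ge0$:

$$
\psi_0=\phi_0,\qquad\psi_i=\frac{\delta\phi_i+s_i\phi_0}{\delta+s_i}\ \ (i\in[m]),\qquad\Psi=\max_{0\le i\le m}\psi_i.\tag{8}
$$

These weights will give complementarity regardless of the size of the multipliers. Each outer iteration either finds $v\in\mathcal V$ with $\Psi(v)\le-\delta/2$ or certifies that $\Psi\ge-\delta$ on $\mathcal V$.

> **Algorithm 1 (outer loop).** Input: a feasible $w$, and $\epsilon,\mu>0$. Repeat:
>
> 1. Query $w$, form $\Psi$, and run Algorithm 2.
> 2. If it returns STOP, output $w$.
> 3. If it returns $v$, replace $w$ by $w+\tau(v-w)$, where $\tau=\min\{1,\delta/(-\phi_0(v))\}$.

> **Algorithm 2 (regularized inscribed ellipsoids).** For $R=1,2,4,\dots$, set $r=\epsilon/\sqrt R$ and $\mathcal C=\emptyset$, and for $t=1,\dots,10R+1$ do:
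>
> 1. If no $v\in\mathcal V$ satisfies $\ell(v)\le-\delta$ for all $\ell\in\mathcal C$, return STOP.
> 2. Let $(v_t,X_t)$ solve
> $$
> \min_{v\in\mathcal V,\ 0\prec X\preceq I}\ \frac{\|v-w\|^2}{r^2}-\ln\det X\quad\text{s.t.}\quad\ell(v)+r\|\nabla\ell\|_X\le-\frac\delta2,\ \ \ell\in\mathcal C.\tag{9}
> $$
> 3. Query $v_t$. If $\Psi(v_t)\le-\delta/2$, return $v_t$.
> 4. Compute a subgradient $g_t$ at $v_t$ of a maximizing $\psi_i$, and add the cut $\ell(v)=\Psi(v_t)+\langle g_t,v-v_t\rangle$ to $\mathcal C$.

Steps 1 and 2 use no queries. Problem (9) is convex in $(v,X^{1/2})$. If Step 1 does not stop, then (9) is feasible for small $X$, and it has a solution because its sublevel sets are compact.

**Assumption 5.2.**

- (i) Each $f_i^+$ is $\mu$-strongly convex.
- (ii) A feasible starting point $w^{(0)}$ is given, and $f_0(w^{(0)})-f_0(w)\le\Delta$ for every feasible $w$.
- (iii) There are $S,G\ge0$, not both zero, such that every feasible $w$ admits a matrix $J$ with $\|J\|_F\le S$ and
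$$
\partial f_i^+(v)-\partial f_i^-(w)\subset\{Ja+e:\ \|a\|\le1,\ \|e\|\le G\}\qquad(v\in\mathcal V,\ 0\le i\le m).
$$

Assumption 6.3 of He et al. implies Assumption 5.2 with $S=0$ and $G=2M$. Here we read their Lipschitz condition as a bound on subgradients, as their proofs do. Their assumption forces $\mathcal W$ to have diameter at most $2M/\mu$, whereas ours allows $\mathcal W=\mathbb R^n$. It also contains the uniform Slater condition, which we do not require:

$$
\text{for every feasible }w\text{, some }v^\circ\in\mathcal W\text{ satisfies }f_i(w)+\phi_i(v^\circ)\le-\nu\text{ for all }i\in[m].\tag{10}
$$

Put $\bar G=S+G$ and

$$
R_*=1+\min\left\{\frac{32S}{\mu\epsilon}+\Big(\frac{32G}{\mu\epsilon}\Big)^2,\ \ 2n\ln\Big(1+\frac{16\bar G}{\mu\epsilon}\Big)\right\}.
$$

The next two results are proved in Appendix B.

**Proposition 5.3.** *Under Assumption 5.2, Algorithm 2 terminates after at most $44R_*$ queries. If it returns STOP, then $\Psi\ge-\delta$ on $\mathcal V$.*

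As intuition for the linear dependence on $S$, note that the ellipsoid has at most $k$ semi-axes longer than $S/\sqrt k$. Cutting planes handle these directions at a cost of about $k$, and subgradient steps handle the others at a cost of about $S^2/(k\mu^2\epsilon^2)$. Problem (9) balances the two costs without identifying the directions.

**Theorem 5.4.** *Let Assumption 5.2 hold and $0<\epsilon\le1/\mu$. All outer iterates of Algorithm 1 are feasible. After at most*

$$
45R_*\Big(1+\frac{16\Delta}{\mu\epsilon^2}\Big)
$$

*queries, it outputs a nearly $\epsilon$-KKT point $w$ of (3). The residual in (6) is zero, and*

$$
\sum_{i=1}^m\lambda_i|f_i(w)|\le\frac{\mu\epsilon^2}8,\qquad\sum_{i=1}^m\lambda_i\le\frac{8\bar G}{\mu\epsilon}.
$$

*If (10) also holds and $\epsilon\le\nu/(2\bar G)$, the same multipliers satisfy $\sum_i\lambda_i\le\bar G/\sqrt{\mu\nu}+\mu\epsilon^2/(4\nu)$.*

The algorithm does not use $S$, $G$, $J$, $\Delta$ or $\nu$.

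**Remark 5.5.** Definition 5.1 does not bound the multipliers. When (10) fails, ours can be of order $1/\epsilon$. After normalization the certificate is then of Fritz John type, as in Jia and Grimmer (2022), and we do not claim that its limits are exact KKT points. When (10) holds, the multipliers are bounded as in He et al., and the number of queries still does not depend on $\nu$.

We now return to the fairness problems. The proof of the following corollary is in Appendix A.

**Corollary 5.6.** *Consider the training problem with constraints (4) or (5), decomposed as in Section 4, under Assumption 5.2(i)–(ii) and with $\epsilon\le1/\mu$. Suppose that on $\mathcal W$, for each data point $\xi$, the gradient $\nabla_\omega h_\omega(\xi)$ is $L_h$-Lipschitz and has norm at most $B_h$. Then Algorithm 1 outputs a feasible nearly $\epsilon$-KKT point after*

$$
O\left(\Big(1+\frac\Delta{\mu\epsilon^2}\Big)\Big(1+\frac{(|\mathcal G|B_h^2+|\widehat{\mathcal I}|)^{1/2}}{\mu\epsilon}+\frac{|\mathcal G|L_h^2+\rho^2}{\mu^2}\Big)\right)=O(\epsilon^{-3})
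$$

*queries. The constant on the left is absolute.*

The last result, proved in Appendix C, shows that both terms of (2) are needed.

**Theorem 5.7.** *There are absolute constants $c,C>0$ with the following property. Let $\mu\ge1$ and $\Delta\ge C\mu\epsilon^2$. Consider randomized algorithms that output a nearly $\epsilon$-KKT point with probability at least $1/2$ on every instance of a class, in every dimension.*

*(a) Let $M^2\ge\mu\Delta$. On the class given by Assumption 6.3 of He et al., with initial gap at most $\Delta$, every such algorithm needs at least $cM^2\Delta/(\mu^3\epsilon^4)$ queries in the worst case.*

*(b) Let $S^2\ge\mu\Delta$ and $G=C\mu\epsilon$. On the class given by Assumption 5.2, every such algorithm needs at least*

$$
\frac{c\,S\Delta}{\mu^2\epsilon^3\sqrt{\ln(S/(\mu\epsilon))}}
$$

*queries in the worst case.*

*Both bounds hold already for $m=0$.*

## 6 Conclusion

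With strongly convex components, nearly KKT points of non-smooth DC-constrained problems can be found at the optimal oracle cost without a constraint qualification. For the partial fairness problems, the same method lowers the exponent from four to three.

Two limitations remain. Our bounds count queries, and solving (9) takes more arithmetic than a projected subgradient step. Also, Theorem 5.7(b) concerns the whole class of Assumption 5.2, so a still faster method for the specific constraints (4) and (5) is not ruled out.

# Supplementary Materials

## A The Trace Bound for Training Problems with Partial Fairness Constraints

For a $C^1$ map $c$, let $\nabla c$ be the matrix whose columns are the gradients of its coordinates.

**Lemma A.1.** *Suppose $f_i^\pm=\Phi_i^\pm\circ c+\frac\rho2\|\cdot\|^2$, where each $\Phi_i^\pm$ is $L$-Lipschitz and $c$ is $C^1$. Suppose that $\|\nabla c(w)\|_F\le B$ and $\|\nabla c(v)-\nabla c(w)\|\le L_c\|v-w\|$ on $\mathcal W$. Then Assumption 5.2(iii) holds with $S=2LB$ and $G=(LL_c+\rho)\epsilon$.*

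*Proof.* The subdifferential of the convex function $f_i^\pm$ equals its Clarke subdifferential. The chain rule (Clarke, 1983, Theorem 2.3.10) gives $\partial(\Phi\circ c)(v)\subset\nabla c(v)\,\partial\Phi(c(v))$ for Lipschitz $\Phi$. Hence every element of $\partial f_i^+(v)-\partial f_i^-(w)$ equals

$$
\nabla c(w)(a^+-a^-)+\big(\nabla c(v)-\nabla c(w)\big)a^++\rho(v-w)
$$

for some $\|a^\pm\|\le L$. Take $J=2L\nabla c(w)$. For $v\in\mathcal V$, the last two terms have total norm at most $(LL_c+\rho)\epsilon$. ∎

*Proof of Corollary 5.6.* Let $c(w)$ list the normalized scores $c_{kj}=h_\omega(\xi_j^k)/\sqrt{n_k}$ and, for (4), the thresholds $\theta_p$. We can take

$$
B^2=|\mathcal G|B_h^2+|\widehat{\mathcal I}|,\qquad L_c=|\mathcal G|^{1/2}L_h.
$$

If $\sigma_1,\dots,\sigma_{n_k}$ are 1-Lipschitz, the Cauchy–Schwarz inequality shows that $\frac1{n_k}\sum_j\sigma_j(\sqrt{n_k}\,c_{kj}-\theta)$ is $\sqrt2$-Lipschitz in $((c_{kj})_j,\theta)$. The empirical loss is a convex combination of such averages. Each constraint component, apart from its quadratic term, is built from $O(1)$ of them by the operations listed in Section 4. Lemma A.1 therefore applies with an absolute constant $L$, and Theorem 5.4 gives the bound. ∎

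## B Proofs for Complexity Analysis

Throughout this appendix, Assumption 5.2 holds and $w$ is feasible. Every subgradient of $\phi_i$ at a point of $\mathcal V$ has norm at most $\bar G$. The subgradient inequality at $w$ then gives

$$
\phi_i\ge-\bar G\epsilon\quad\text{on }\mathcal V.\tag{11}
$$

### B.1 Feasibility and descent

**Lemma B.1.** *Let $v\in\mathcal V$ satisfy $\Psi(v)\le-\delta/2$. The point $w^+=w+\tau(v-w)$ of Algorithm 1 is feasible, and $f_0(w^+)\le f_0(w)-\delta/2$.*

*Proof.* Put $D=-\phi_0(v)\ge\delta/2$, so that $\tau D=\min\{D,\delta\}\in[\delta/2,\delta]$. Convexity gives $w^+\in\mathcal W$ and $\phi_i(w^+)\le\tau\phi_i(v)$. By (7), $f_0(w^+)\le f_0(w)-\tau D$.

For $i\in[m]$, the inequality $\psi_i(v)\le0$ means $\phi_i(v)\le s_iD/\delta$. By (7) again, $f_i(w^+)\le-s_i+s_i\tau D/\delta\le0$. ∎

### B.2 The stopping certificate and its multipliers

**Lemma B.2.** *Let $\epsilon\le1/\mu$. If $\Psi\ge-\delta$ on $\mathcal V$, then $w$ is a nearly $\epsilon$-KKT point with the residual and multiplier bounds of Theorem 5.4.*

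*Proof.* The set $\mathcal V$ is compact and convex. By the minimax theorem, there is a probability vector $(y_0,\dots,y_m)$ with $\sum_iy_i\psi_i\ge-\delta$ on $\mathcal V$. By (8), this sum equals $\sum_{i=0}^m\pi_i\phi_i$ for the probability vector

$$
\pi_i=\frac{\delta y_i}{\delta+s_i}\ \ (i\in[m]),\qquad\pi_0=y_0+\frac1\delta\sum_{i=1}^m\pi_is_i.
$$

Let $\zeta=\delta/(\bar G\epsilon)$ and $\lambda_i=\pi_i/(\pi_0+\zeta)$. Then

$$
\sum_{i=1}^m\lambda_is_i\le\frac{\delta\pi_0}{\pi_0+\zeta}\le\delta\le\epsilon,\qquad
\Lambda:=\sum_{i=1}^m\lambda_i\le\frac1\zeta=\frac{8\bar G}{\mu\epsilon}.\tag{12}
$$

The function $\mathcal L=\zeta\phi_0+\sum_{i=0}^m\pi_i\phi_i$ is $\mu$-strongly convex and vanishes at $w$. By (11), it is at least $-2\delta$ on $\mathcal V$. Its minimizer $\widehat w$ over $\mathcal V$ therefore satisfies

$$
\tfrac\mu2\|\widehat w-w\|^2\le\mathcal L(w)-\mathcal L(\widehat w)\le2\delta=\tfrac14\mu\epsilon^2.
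$$

Thus $\|\widehat w-w\|<\epsilon$. The ball constraint is inactive, so $\widehat w$ minimizes $\mathcal L$ over $\mathcal W$. Dividing the optimality condition by $\pi_0+\zeta$ gives

$$
g_0+\sum_{i=1}^m\lambda_ig_i+\mathbf n=0,\qquad g_i\in\partial f_i^+(\widehat w)-\mathbf f_i^-,\quad\mathbf n\in\mathcal N_{\mathcal W}(\widehat w).\tag{13}
$$

This is (6) with zero residual. Together with (12) and the feasibility of $w$, it proves all claims that do not involve (10).

Now assume (10), $\bar G\epsilon\le\nu/2$ and $\Lambda>0$. By (10) and (12), $\sum_i\lambda_i\phi_i(v^\circ)\le\delta-\Lambda\nu$. On the other hand, strong convexity, (13) and (11) give

$$
\sum_{i=1}^m\lambda_i\phi_i(v^\circ)\ge\sum_{i=1}^m\lambda_i\phi_i(\widehat w)-\langle g_0,v^\circ-\widehat w\rangle+\frac{\Lambda\mu}2\|v^\circ-\widehat w\|^2\ge-\Lambda\bar G\epsilon-\frac{\bar G^2}{2\Lambda\mu}.
$$

Hence $\Lambda^2\le(2\delta/\nu)\Lambda+\bar G^2/(\mu\nu)$, which implies $\Lambda\le2\delta/\nu+\bar G/\sqrt{\mu\nu}$. ∎

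### B.3 Proof of Proposition 5.3

Fix a value of $R$, and let $P_t$ be the optimal value of (9) at step $t$. Clearly $P_1=0$.

**Lemma B.3.** *If (9) is solved at steps $t$ and $t+1$, then $P_{t+1}\ge P_t+2\ln(9/8)>P_t+1/5$.*

*Proof.* Use the coordinate $x=(v-w)/r$. The objective becomes $\|x\|^2-\ln\det X$. A cut $\ell$ with gradient $u$ imposes

$$
\|u\|_X\le a_\ell(x):=\big(-\delta/2-\ell(w+rx)\big)/r,
$$

where $a_\ell$ is affine with gradient $-u$.

Let $(x,X)$ and $(x',X')$ be the solutions at steps $t$ and $t+1$. Both are feasible at step $t$. Put $\bar x=(x+x')/2$ and $b=(x-x')/2$. The cut added at step $t$ has $a_\ell(x)<0$ and $a_\ell(x')\ge\|g_t\|_{X'}$. Hence $2\langle g_t,b\rangle>\|g_t\|_{X'}$, and the Cauchy–Schwarz inequality yields

$$
b^\top(X')^{-1}b\ge1/4.\tag{14}
$$

Write $X=UU^\top$ and $X'=UD^2U^\top$, with $U$ invertible and $D$ positive diagonal. Let $Y=UDU^\top$. For every vector $u$,

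$$
u^\top Yu=\langle U^\top u,DU^\top u\rangle\le\|u\|_X\|u\|_{X'}.\tag{15}
$$

In particular $Y\preceq I$. Since $\ln\det Y$ is the mean of $\ln\det X$ and $\ln\det X'$,

$$
\|\bar x\|^2-\ln\det Y=\tfrac12(P_t+P_{t+1})-\|b\|^2.
$$

It suffices to find $Z$ such that $(\bar x,Z)$ is feasible at step $t$ and

$$
\ln\det Z\ge\ln\det Y+\ln(9/8)-\|b\|^2.\tag{16}
$$

Indeed, optimality at step $t$ then gives $P_t\le\frac12(P_t+P_{t+1})-\ln(9/8)$.

*Case 1: some $D_{jj}\le1/2$.* Take $Z=U\big(\frac{I+D}2\big)^2U^\top$. The triangle inequality gives $\|u\|_Z\le\frac12(\|u\|_X+\|u\|_{X'})$ for all $u$. So $Z\preceq I$, and $(\bar x,Z)$ is feasible at step $t$. Moreover,

$$
\frac{\det Z}{\det Y}=\prod_j\frac{(1+D_{jj})^2}{4D_{jj}}\ge\frac98,
$$

because every factor is at least $1$ and one factor is at least $9/8$. This proves (16).

*Case 2: $D\succeq I/2$.* Then $Y\preceq2X'$, so (14) gives $b^\top Y^{-1}b\ge1/8$. Therefore $\det(Y+bb^\top)\ge\frac98\det Y$.

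Consider a cut present at step $t$, with gradient $u$, and put $a=a_\ell(x)\ge0$ and $a'=a_\ell(x')\ge0$. By (15),

$$
u^\top(Y+bb^\top)u\le aa'+\tfrac14(a-a')^2=a_\ell(\bar x)^2.
$$

So $(\bar x,Y+bb^\top)$ satisfies all these cuts. Since $Y\preceq I$, at most one eigenvalue of $Y+bb^\top$ exceeds $1$, and that eigenvalue is at most $1+\|b\|^2$. Obtain $Z$ by lowering it to $1$, if it exists. Then $(\bar x,Z)$ is feasible at step $t$, and the log-determinant has dropped by at most $\ln(1+\|b\|^2)\le\|b\|^2$. This proves (16). ∎

*Proof of Proposition 5.3.* Every cut is a minorant of $\Psi$, so STOP implies $\Psi>-\delta$ on $\mathcal V$.

Let $R\ge R_*$. The set in Assumption 5.2(iii) is convex, so every $g_t$ has the form $Ja+e$ with $\|a\|\le1$ and $\|e\|\le G$. We claim that there is $0\prec X_*\preceq I$ with

$$
r\|g_t\|_{X_*}\le\delta/2\ \text{ for all }t,\qquad-\ln\det X_*\le R.\tag{17}
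$$

Suppose the first term attains the minimum in $R_*$. Take $X_*=(I+(4r/\delta)^2JJ^\top)^{-1}$. Then $r\|Ja\|_{X_*}\le\delta/4$. Also $r\|e\|_{X_*}\le rG\le\delta/4$, because $R\ge(4G\epsilon/\delta)^2$. Finally, $R\ge4S\epsilon/\delta$ gives

$$
-\ln\det X_*\le(4r/\delta)^2\|J\|_F^2\le(4S\epsilon/\delta)^2/R\le R.
$$

If the second term attains the minimum, take $X_*=(1+2\bar G\epsilon/\delta)^{-2}I$. Then (17) follows from $r\le\epsilon$ and $\|g_t\|\le\bar G$.

Whenever Step 1 does not stop at step $t$, some $v_*\in\mathcal V$ satisfies $\ell(v_*)\le-\delta$ for all current cuts. By (17), $(v_*,X_*)$ is feasible for (9), so $P_t\le\epsilon^2/r^2+R=2R$. At $t=10R+1$ this would contradict Lemma B.3. The algorithm therefore returns no later than the first round with $R\ge R_*$.

That round has $R<2R_*$, and each round makes at most $11R$ queries. Summing over the powers of two gives at most $44R_*$ queries. ∎

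### B.4 Proof of Theorem 5.4

By Lemma B.1 and induction, all outer iterates are feasible, and each update lowers $f_0$ by at least $\delta/2$. There are therefore at most $2\Delta/\delta=16\Delta/(\mu\epsilon^2)$ updates before Algorithm 2 returns STOP. Each outer iteration makes at most $1+44R_*\le45R_*$ queries. Proposition 5.3 and Lemma B.2 give the stated properties of the output. ∎

## C Proof of Theorem 5.7

All implied constants in this appendix are absolute, and its notation is local.

### C.1 The hard function

Let $T,N\ge4$ be integers and $d=\lceil C_1N\ln(TN)\rceil$, where $C_1$ is a large constant. Draw $e_k$ and $u_{kj}$, for $k\in[T]$ and $j\in[N]$, independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put $\bar u_k=N^{-1/2}\sum_ju_{kj}$.

The variable $(x^1,\dots,x^T,y)$ ranges over the product $\mathcal W_0$ of $T+1$ unit balls of $\mathbb R^d$. Write

$$
z_k=\langle e_k,x^k\rangle,\qquad p_k=\langle\bar u_k,y\rangle,\qquad z_0=1,\qquad z_{T+1}=0.
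$$

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[0.1,\infty)$. Let $L_\chi=\max\chi'\ge10$, $K=L_\chi+1$ and $a=1/(100L_\chi)$. Define

$$
\begin{aligned}
\gamma_k&=\chi(z_{k-1}-0.5)-\chi(z_k-0.5),\\
A_k&=a\chi(p_k-0.75)+K\chi(z_k-0.1)+K\chi(z_{k+1}-0.1),\\
b&=\max\Big\{0,\ \max_{k,j}\big(\gamma_k-0.05-\sqrt N\langle u_{kj},y\rangle\big)\Big\},\\
h&=\sum_{k=1}^T(1+z_k)A_k,\qquad F=b-h.
\end{aligned}
$$

We call the terms of the maximum in $b$ its *pieces*. The oracle returns the value of $F$ and the subgradient given by the first maximizing piece in a fixed order.

Let $\mathcal E$ be the event that, for all $k,l,j$ and all $I\subset[N]$,

$$
\big|\sqrt N\langle u_{kj},\bar u_l\rangle-\mathbf 1_{k=l}\big|\le0.02,\qquad\Big\|\sum_{j\in I}u_{kj}\Big\|^2\le2|I|.\tag{18}
$$

By Hoeffding's inequality, conditionally on $u_{kj}$, each inequality of the first kind fails with probability at most $2e^{-d/(5000N)}$. A sum $Z$ of $|I|\ge1$ independent signs satisfies $\mathbb Ee^{Z^2/(4|I|)}\le\sqrt2$. By Markov's inequality, each inequality of the second kind fails with probability at most $(2/e)^{d/2}$. A union bound gives $\Pr(\mathcal E)\ge3/4$ for large $C_1$.

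Assume $\mathcal E$. Averaging (18) over $j$ gives $|\langle\bar u_k,\bar u_l\rangle-\mathbf 1_{k=l}|\le0.02$. On $1.02\,\mathcal W_0$ we then have $p_k+p_l\le1.02\sqrt{2.08}<1.5$ for $k\ne l$, so at most one $p_k$ exceeds $0.75$. The remaining terms of $h$ couple only consecutive $z_k$. Consequently, on $1.02\,\mathcal W_0$:

- $h$ and every piece of $b$ have Hessians of norm $O(1)$;
- $\|\nabla h\|=O(\sqrt T)$;
- the gradient of each piece has $y$-part of norm at most $\sqrt N$ and $x$-part of norm $O(1)$.

Thus, for an absolute constant $\rho$, the function $F+\frac\rho2\|\cdot\|^2$ is convex and Lipschitz on $1.02\,\mathcal W_0$. Extend it to a finite convex function $\widetilde F$ on the whole space, and set

$$
F^+=\widetilde F+\tfrac12\|\cdot\|^2,\qquad F^-=\tfrac{\rho+1}2\|\cdot\|^2.
$$

Both functions are 1-strongly convex, and $F=F^+-F^-$ near $\mathcal W_0$. We record three properties.

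- **(P1)** $F(0)-\min_{\mathcal W_0}F=O(T)$.
- **(P2)** The subgradients of $F^\pm$ on $\mathcal W_0$ have norm $O(\sqrt{N+T})$.
- **(P3)** Assumption 5.2(iii) holds for every radius at most $1$, with $S=O(\sqrt{Nd+T})$ and $G=O(1)$.

The first two are immediate. For (P3), note that

$$
\partial F^+(v)-\nabla F^-(w)=\partial b(v)-\nabla h(v)+(\rho+1)(v-w).
$$

Up to a vector of norm $O(1)$, each element of this set is $-\nabla h(w)$ plus a vector of norm at most $\sqrt N$ in the $y$-space. So we can take $J=\sqrt2\,[\sqrt N E,\ \nabla h(w)]$, where the $d$ columns of $E$ form an orthonormal basis of the $y$-space.

### C.2 Location of the nearly stationary points

Let $\eta=a/6$.

**Lemma C.1.** *On $\mathcal E$, every $w\in\mathcal W_0$ with $\operatorname{dist}(0,\partial F(w)+\mathcal N_{\mathcal W_0}(w))\le\eta$ has $z_T>0.6$.*

*Proof.* There is $g\in\partial F(w)$ with

$$
\langle g,w'-w\rangle\ge-\eta\|w'-w\|\qquad(w'\in\mathcal W_0).\tag{19}
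$$

The $x^k$-part of $g$ is $g_ke_k$ for a scalar $g_k$. Since $\chi'\ge0$ and $1+z_l\ge0$ for all $l$,

$$
g_k\le L_\chi\mathbf 1_{0.5\le z_k\le0.6}-A_k.
$$

Apply (19) to the point obtained by replacing $x^k$ with $e_k$. This gives $g_k(1-z_k)\ge-2\eta$, so $g_k\ge-5\eta>-a$ whenever $z_k\le0.6$.

If $0.2\le z_k\le0.6$, then $A_k\ge K$ and $g_k\le-1$, which is impossible. If $z_k<0.2$, then $A_k<a$, which forces $p_k<0.85$ and $z_{k+1}<0.2$.

Suppose $z_T\le0.6$. By the preceding paragraph, there is $k\in[T]$ with $z_l>0.6$ for $l<k$ and $z_l<0.2$ for $l\ge k$. Then $\gamma_k=1$ and all other $\gamma_l$ vanish. Averaging the pieces $(k,j)$ over $j$ gives $b\ge0.95-p_k>0.1$.

Let $w'$ be obtained by replacing $y$ with $\bar u_k/\|\bar u_k\|$. By (18), all pieces are nonpositive at $w'$, so $b(w')=0$. The function $b$ is convex in $y$, and $\|\nabla_yh\|\le2aL_\chi\cdot1.01<0.025$. Hence

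$$
\langle g,w'-w\rangle\le-0.1+0.05<-2\eta,
$$

which contradicts (19). ∎

### C.3 The number of queries

Fix the random seed of an algorithm. We regard the algorithm as a map from arbitrary lists of oracle answers to $\mathcal W_0$, and count its output as a final query. Let $Q=\lfloor TN/8\rfloor$.

**Lemma C.2.** *There is an event $\mathcal H$ of probability at least $3/4$ such that, on $\mathcal E\cap\mathcal H$, the first $Q$ queries all have $z_T\le0.1$.*

*Proof.* For $k\in[T]$ and $I\subset[N]$, obtain $F_{k,I}$ from $F$ as follows. Replace $z_l$ and $p_l$ by $0$ for all $l\ge k$. Delete the pieces $(l,j)$ with $l>k$ and the pieces $(k,j)$ with $j\notin I$. Let *run $(k,I)$* be the first $Q$ queries of the algorithm against $F_{k,I}$. This run is independent of $e_l$ for $l\ge k$ and of the vectors in the deleted pieces.

Let $\mathcal H$ be the event that the following hold for all $k$ and $I$.

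- **(H1)** Every query of run $(k,[N])$ has $z_l\le0.1$ for $l\ge k$, and $\sqrt N|\langle u_{lj},y\rangle|<0.05$ for $l>k$ and all $j$.
- **(H2)** Every query of run $(k,I)$ has $N^{-1/2}\sum_{j\notin I}\langle u_{kj},y\rangle\le1/4$.

By independence and Hoeffding's inequality, $\mathcal H$ fails with probability at most

$$
TQ\big(Te^{-d/200}+2TNe^{-d/(800N)}+2^Ne^{-d/32}\big),
$$

which is at most $1/4$ for large $C_1$.

Assume $\mathcal E\cap\mathcal H$. In the true run against $F$, let $t_k$ be the first index in $[Q]$ at which $p_k>0.75$. Put $t_k=\infty$ if there is none, and $t_0=0$.

Consider a query of run $(k,[N])$ with $p_k\le0.75$. By (H1), $p_l<0.05$ for $l>k$. So $A_l$ and $\nabla A_l$ vanish for $l\ge k$, and the pieces $(l,j)$ with $l>k$ are negative. The functions $F$ and $F_{k,[N]}$ therefore give the same answer at this query. By induction,

$$
\text{the true run and run }(k,[N])\text{ make the same queries up to and including index }t_k.\tag{20}
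$$

Suppose $t_k<\infty$. If $k\ge2$, apply (20) and (H1) with $k-1$ in place of $k$. Every query up to and including index $t_{k-1}$ has $p_k<0.05$, and all pieces $(k,j)$ are negative there. Hence $t_{k-1}<t_k$, and no such piece is returned up to index $t_{k-1}$. For $k=1$ these two conclusions are trivial.

Let $I$ be the set of $j$ for which the piece $(k,j)$ is returned before index $t_k$. Then $|I|\le t_k-t_{k-1}$. Deleting pieces that are not returned changes no answer, so query $t_k$ is also a query of run $(k,I)$. By (18) and (H2), at this query

$$
0.75<p_k\le\sqrt{2|I|/N}+1/4.
$$

Thus $t_k-t_{k-1}\ge|I|>N/8$.

If $t_T$ were finite, summing over $k$ would give $t_T>TN/8\ge Q$, a contradiction. So $t_T=\infty$, and the claim follows from (20) and (H1) with $k=T$. ∎

### C.4 Scaling

Let $r=(\rho+2)\epsilon/\eta$. Take $m=0$, $\mathcal W=r\mathcal W_0$, $w^{(0)}=0$ and $f_0^\pm(w)=\mu r^2F^\pm(w/r)$. The components are $\mu$-strongly convex, and a query to them can be simulated by one query to $F$.

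Let $w$ be a nearly $\epsilon$-KKT point with witness $\widehat w$. Since $\mu\ge1$,

$$
\operatorname{dist}\big(0,\partial F(\widehat w/r)+\mathcal N_{\mathcal W_0}(\widehat w/r)\big)\le\frac\epsilon{\mu r}+\frac{(\rho+1)\epsilon}r\le\eta.
$$

On $\mathcal E$, Lemma C.1 then gives $z_T(w/r)>0.6-\epsilon/r>0.1$. By Lemma C.2, an algorithm with fewer than $Q$ queries fails on $\mathcal E\cap\mathcal H$, for each seed. Conditionally on $\mathcal E$, its success probability is at most $(1/4)/(3/4)=1/3$. Hence it succeeds with probability at most $1/3$ on some fixed instance in $\mathcal E$. So $\Omega(TN)$ queries are necessary.

It remains to choose $T$ and $N$. Let $c_1$ be a small absolute constant and $T=\lfloor c_1\Delta/(\mu\epsilon^2)\rfloor$. By (P1), the initial gap is at most $\Delta$. The scaling multiplies subgradients by $\mu r=O(\mu\epsilon)$.

For (a), take $N=\lfloor c_1M^2/(\mu\epsilon)^2\rfloor$. Since $M^2\ge\mu\Delta$, we have $T\le N$. By (P2), both components have subgradients of norm at most $M$ on $\mathcal W$. The Slater condition is vacuous for $m=0$, so the instance satisfies all the assumptions of He et al.

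For (b), put $s=S/(\mu\epsilon)$ and $N=\lfloor c_1s/\sqrt{\ln s}\rfloor$. Since $S^2\ge\mu\Delta$, we have $T\le c_1s^2$. Thus $\ln(TN)\le3\ln s$ and $Nd+T=O(c_1s^2)$. By (P3), Assumption 5.2(iii) holds with the given $S$ and with $G=O(\mu\epsilon)$.

Finally, choose $C$ large enough that $C\mu\epsilon$ dominates this value of $G$ and that $T,N\ge4$ in both cases. Substituting $T$ and $N$ into $\Omega(TN)$ proves Theorem 5.7. ∎
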